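# Fault-tolerant Communication near Capacity over Any Distance with Repeaters of Constant Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long-distance quantum communication needs repeaters, and the gates inside them are noisy. In known designs, either the rate falls or the repeaters grow as the distance increases.

We show that neither is necessary. For every finite-dimensional quantum channel $T$ and every $\epsilon>0$ there are a noise threshold and a size $s$ with the following property. Under i.i.d. Pauli gate noise below the threshold, any number $L$ of links $T$, joined by repeaters holding at most $s$ qubits, transmit qubits at rate $Q(T)-\epsilon$, or bits at rate $C(T)-\epsilon$, with vanishing error. The repeaters use fresh noisy qubits and follow a position- and time-dependent gate schedule fixed in advance. They perform no measurements and have no side channel. Only the two terminals grow with $L$, and packets of polylogarithmic length suffice. Our main tool is a measurement-free fault-tolerance scheme on a line with encoding rate close to one.

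## I. Introduction

The capacities $Q(T)$ and $C(T)$ of a quantum channel are defined with perfect coding devices. Christandl and Müller-Hermes [1] showed that rates close to them remain achievable when every gate of the encoder and decoder is slightly noisy. Their framework has since been extended to entanglement assistance [2], general noise [3] and constant space overhead [4].

These results concern one link between two devices that grow as the error is reduced. A long line has $L$ links. If each repeater decodes and re-encodes, every link needs an error of order $1/L$, so every repeater must grow with $L$. We ask whether the capacity of a link remains available over an unlimited distance when the repeaters are both noisy and bounded.

### A. Repeater chains with gate errors

A sender and a receiver are connected by $L$ one-way links $T$ and $L-1$ repeaters. Each link is used once per clock cycle. A repeater of size $s$ holds at most $s$ qubits, executes at most $s$ layers of gates per cycle, and delays the signal by at most $s$ cycles. All its operations are noisy, including waiting. As usual for circuits, its sequence of gates is prescribed in advance. The terminals are fault-tolerant computers of unrestricted size, as in [1]. The rate is the number of transmitted qubits or bits divided by the number $m$ of uses of one link.

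### B. Nature of the difficulty

Nested purification [5] can be run with a constant number of qubits per node, but its rate decays polynomially with the distance [6]. Repeaters based on error correction [7–10] use polylogarithmically many qubits per node and channel uses per transmitted qubit. Zwerger et al. [11] obtain a distance-independent rate from resource states with local noise, but their stations store blocks that grow with $L$.

Several lower bounds point in the same direction. Constant-depth protocols need $\Omega(\log L)$ qubits per node [10]. Classical relays that process blocks of fixed length are limited to the zero-error capacity as $L\to\infty$ [12], and a related obstruction holds for entanglement [13]. Somewhere along a long line, a burst of noise will destroy more consecutive symbols than any repeater can hold. Such a burst must be repaired by many repeaters together, using almost none of the capacity of the links.

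### C. Approach and main results

We view the stream of transmitted qubits as a one-dimensional computer and let each repeater execute one of its time steps. A layer of nearest-neighbour gates can be applied to a passing stream with bounded memory, as in convolutional coding [14]. We therefore need a one-dimensional quantum memory that has rate close to one and corrects itself without outside help. We proceed as follows:

1. We turn the interfaces of [1] into a small protected processor whose faults affect only a few of its inputs and outputs.
2. The processor corrects and manipulates a long high-rate code block by visiting its qubits one at a time. Thus a noisy line simulates a less noisy line at almost no loss of rate.
3. We iterate this simulation and distribute the layers of the resulting circuit over the repeaters.
4. One fixed code for $T$ brings the noise of each link below the threshold of this circuit.

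Our main results, for i.i.d. Pauli gate noise of strength $p$, are the following.

- For every $\epsilon>0$ there are $p_*>0$, $s$ and $m_0$, depending only on $\epsilon$ and the dimensions of $T$. For $p\le p_*$, **every** $L$ and every $m\ge m_0$, repeaters of size $s$ achieve the rates $Q(T)-\epsilon$ and $C(T)-\epsilon$ with error at most $L2^{-m^\alpha}$. Here $\alpha>0$ is universal (Theorem IV.3).
- For qubit channels close enough to the identity and small enough $p$, depending on $\epsilon$, repeaters holding two qubits achieve rate $1-\epsilon$ at every distance (Corollary IV.4).

The case $L=1$ gives the threshold theorem of [1] for quantum channels. Even perfect devices cannot exceed $Q(T)$ and $C(T)$. For fixed $0<p\le 3/4$, packets of length $\Omega(\log L)$ are necessary (Theorem IV.5).

The closest earlier construction is the one-dimensional memory of Gidney and Bergamaschi [15]. It has rate above $1/20$ and relies on a perfect nonlocal classical computer to process its measurement records. In a chain, forwarding those records would require a side channel whose load grows with $L$. The one-dimensional scheme of Aharonov and Ben-Or [16] is measurement-free but has vanishing rate. We borrow the tower of increasingly long codes from Yamasaki and Koashi [17], and the reservation of one work qubit per level from [15]. The treatment of coherent noise by fault paths comes from [18, 19]. Classical hierarchical memories on a line are due to Tsirelson [20] and, at positive rate, to Gács [21].

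Section II collects preliminaries. Section III constructs the memory, and Section IV applies it to repeater chains. Appendix A treats classical messages.

## II. Preliminaries

### A. Notation and noise model

We consider channels $T$ from $j_1$ qubits to $j_2$ qubits. Other finite dimensions are covered by embedding. The elementary operations are the Pauli, Hadamard, $\pi/8$, CNOT and identity gates, preparation and measurement in the computational basis, and discarding a qubit. An occurrence of one of them in a circuit is a *location*. A circuit is *measurement-free* if it has no measurements and no classical control.

Measurement-free circuits approximate every channel in diamond norm. With ancillas they implement the Toffoli gate and all controlled elementary gates exactly [22].

The noise model of [1] applies
$$N_p(\rho)=(1-p)\rho+\tfrac p3(X\rho X+Y\rho Y+Z\rho Z)$$
to each qubit leaving a location, and to each qubit about to be measured or discarded. We write $[\Gamma]_p$ for the noisy circuit, and $[\Gamma]_F$ for the circuit with a fixed pattern $F$ of Pauli faults.

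We use two continuity results. The capacities $Q$ and $C$ are continuous in $T$ [23]. Two channels at diamond distance $\delta$ have Stinespring isometries at operator-norm distance at most $\sqrt\delta$ [24].

### B. Analyzing faulty circuits with Kraus spaces

The *Kraus space* $\mathcal K(\Lambda)$ of a channel is the linear span of its Kraus operators. It does not depend on the Kraus representation. The Kraus space of a composition, or of a tensor product, is spanned by the corresponding products.

A *wire* is one qubit between two consecutive operations, or an input or output of the circuit. For a set $F$ of wires, $\mathcal K(\Gamma,F)$ is the sum of the Kraus spaces of all circuits obtained by inserting Pauli operators on $F$. By linearity, it also accounts for arbitrary operators inserted on $F$.

### C. Concatenated codes and interfaces

Level $l$ of the concatenated Steane code comes with the following objects [1, 19]:

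- a unitary channel $\mathrm{Dec}^*_l$ that splits a block into a logical qubit and a syndrome;
- an error-correction circuit $\mathrm{EC}_l$;
- interface circuits $\mathrm{Enc}_l$ and $\mathrm{Dec}_l$ between one qubit and a block, where $\mathrm{Enc}_l$ ends with $\mathrm{EC}_l$;
- a circuit, called a *rectangle*, implementing each elementary operation.

These circuits have $2^{O(l)}$ locations. Inside each of them, unitary gates may be conditioned on earlier measurement outcomes through reliable classical logic. We write $\Gamma_l$ for the circuit $\Gamma$ with all operations replaced by their rectangles.

**Lemma II.1** ([1, Definition III.1, Lemma II.6, Theorem II.8, Lemma III.8]). *There are constants $p_0,c,c'>0$ such that the following hold.*

1. *Without faults, $\mathrm{Dec}_l^*\circ\mathrm{Enc}_l=\mathrm{id}\otimes|0\rangle\langle0|$ and $\mathrm{Dec}_l\circ\mathrm{EC}_l=(\mathrm{id}\otimes\mathrm{Tr})\circ\mathrm{Dec}_l^*$.*
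2. *Let $\Gamma$ have $u$ input qubits, $v$ output qubits and $g$ locations, and let $p<p_0$. Except with probability $c'g(p/p_0)^{2^l}$, the fault pattern $F$ satisfies*
$$(\mathrm{Dec}_l^*)^{\otimes v}\circ[\Gamma_l\circ\mathrm{EC}_l^{\otimes u}]_F=(\Gamma\otimes\Sigma_F)\circ(\mathrm{Dec}_l^*)^{\otimes u}\circ[\mathrm{EC}_l^{\otimes u}]_F\tag{1}$$
*for some channel $\Sigma_F$ on the syndromes.*
3. *Let $p\le\min(p_0/2,1/(2c))$. Let $\Gamma^1$ map a classical input to $u$ qubits, and let $\Gamma^2$ map $u$ qubits to a classical output, each with at most $g$ locations. Up to an error $c'(g+u)2^{-2^{l-1}}$ in $1\to1$ norm,*
$$[\mathrm{Dec}_l^{\otimes u}\circ\Gamma^1_l]_p\approx\big((1-2cp)\,\mathrm{id}\otimes\mathrm{Tr}+2cp\,B_l\big)^{\otimes u}\circ(\Gamma^1\otimes\omega),$$
$$[\Gamma^2_l\circ\mathrm{Enc}_l^{\otimes u}]_p\approx\Gamma^2\circ\big((1-2cp)\,\mathrm{id}+2cp\,B'_l\big)^{\otimes u},$$
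*where $B_l,B_l'$ are channels and $\omega$ is a state of the syndromes.*

A pattern with $w$ nontrivial single-qubit faults has probability $\Theta(p^w)$ as $p\to0$. Hence **(1) holds for every pattern with fewer than $2^l$ faults.**

## III. Fault-tolerant techniques on a line

### A. Line circuits

**Definition III.1** (Line circuits). A *line circuit* acts on a sequence of *sites*, each consisting of $K$ qubits. Every layer partitions the sites into single sites and adjacent pairs, called *tiles*. A tile $v$ applies one gate to one or two of its qubits. The gate is an elementary unitary, a SWAP, or a reset to $|0\rangle$. We denote the resulting channel on the tile by $G_v$.

If two tiles in consecutive layers share a site, we call them *predecessor* and *successor*. A tile has at most two of each.

For a set $F$ of tiles, $\mathcal K(\Gamma,F)$ refers to faults on all their output wires. A tile in $F$ then contributes an arbitrary operator on its sites. For a reset, this follows from $|x\rangle\langle y|=X^x|0\rangle\langle y|$. In $\Gamma^{\otimes\kappa}$ we regard the $\kappa$ copies of a site as one site, and likewise for tiles.

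**Definition III.2** (Noisy implementations). An *$\eta$-implementation* of a line circuit replaces each tile $v$ by an isometry $U_v+\Delta_v$ acting on its sites and on a common environment. Here $\|\Delta_v\|\le\eta$, and $U_v$ is a sum of terms $A\otimes B$ with $A\in\mathcal K(G_v)$. The environment starts in an arbitrary fixed state, may grow, and is discarded at the end.

**Theorem III.3** (Fault tolerance on a line at rate close to one). *There is a universal $\alpha_0>0$ such that for every $\gamma\in(0,1)$ there are $K,N_*\in\mathbb N$ and $\eta_*>0$ with the following property. For all $N\ge N_*$ and $L\ge1$ there are*

- *a line circuit $\Gamma$ with $L$ layers and at most $N$ sites of size $K$, and*
- *encoding and decoding channels $\mathcal E,\mathcal D$ for at least $(1-\gamma)KN$ qubits,*

*such that for every $\kappa$ and every $\eta_*$-implementation $\widetilde\Gamma$ of $\Gamma^{\otimes\kappa}$,*
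$$\|\mathcal D^{\otimes\kappa}\circ\widetilde\Gamma\circ\mathcal E^{\otimes\kappa}-\mathrm{id}\|_\diamond\le L\,2^{-N^{\alpha_0}}.$$

The threshold does not depend on $\kappa$. This will allow us to choose the code for the links afterwards. The proof rests on three lemmas.

### B. A protected processor

In this subsection circuits are executed one operation at a time. Taking in an input qubit and releasing an output qubit count as operations. The *width* is the largest number of qubits held at once.

**Lemma III.4** (Protected processor). *Let $t\ge2$, and let $G$ be a measurement-free circuit of width $w$ with $g$ operations. There is a measurement-free circuit $\widehat G$ with the same inputs and outputs, in the same order, of width $t^{O(1)}w$ and with $2^{t^{O(1)}}g$ operations, such that for every set $F$ of at most $t$ wires,*
$$\mathcal K(\widehat G,F)\subseteq\sum_{F'}\mathcal K(G,F').\tag{2}$$
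*Here $F'$ ranges over the sets of at most $t$ input and output wires of $G$.*

*Proof.* Let $l$ be minimal with $2^l>2t$, and consider
$$G'=(\mathrm{Dec}_l\circ\mathrm{EC}_l)^{\otimes v}\circ G_l\circ\mathrm{Enc}_l^{\otimes u},$$
where $u$ and $v$ count the inputs and outputs. Call the copies of $\mathrm{Enc}_l$ and of $\mathrm{Dec}_l\circ\mathrm{EC}_l$ *ports*. A fault on an input wire is attributed to its port.

With at most $2t$ Pauli faults, (1) shows that $G'$ acts as
$$\Big(\bigotimes_kO_k\Big)\circ(G\otimes\Sigma)\circ\Big(\bigotimes_kI_k\Big),$$
where $I_k$ maps a qubit to a qubit and a syndrome, and $O_k$ does the reverse. For fault-free ports, $I_k=\mathrm{id}\otimes|0\rangle\langle0|$ and $O_k=\mathrm{id}\otimes\mathrm{Tr}$. Expanding the syndromes in a basis shows that every Kraus operator lies in $\mathcal K(G,F')$, where $F'$ corresponds to the faulty ports.

It remains to remove the measurements. We replace each measurement by CNOTs from the measured qubit onto $2t+1$ fresh *copies*, discard the measured qubit, and run $t+1$ voting rounds. A round produces $2t+1$ new copies, each computed as the majority of the old ones by its own subcircuit. We replace each conditioned gate by a subcircuit that takes the majorities of the relevant outcomes, evaluates the condition, and applies a controlled gate. Every subcircuit has fresh scratch qubits and touches stored copies only as controls of CNOTs. This defines $\widehat G$.

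Fix at most $t$ Pauli faults, and expand all added qubits in the computational basis between subcircuits. In any nonzero term, a stored copy changes only through a fault on its own wire. For each measurement, some voting round is fault-free and produces a unanimous value $x$. From then on at most $t$ copies of any generation are wrong, so every fault-free subcircuit reads $x$.

If the initial copying is fault-free, it contributes $\langle x|$ on the measured qubit. Otherwise it contributes some linear functional, which is a combination of the $\langle x|P$ with $P$ Pauli. A faulty subcircuit for a conditioned gate contributes some operator on its at most two targets. Thus each term is a combination of Kraus operators of $G'$ with at most $2t$ Pauli faults, located in at most $t$ rectangles or ports. This proves (2).

Each rectangle or port has $t^{O(1)}$ locations. Any Boolean function of $h$ bits can be evaluated with $O(h)$ scratch qubits and $2^{O(h)}$ gates. The resource bounds follow. ∎

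Feeding an output of $G$ into a later input is a partial trace on Kraus operators. This operation is linear, so it preserves (2). The processor may therefore *visit* the same outside qubit many times.

### C. One level of simulation

**Lemma III.5** (Simulating one line by another). *There is an integer $a\ge3$ with the following property. Let $\tau,K\ge2$ and $n\ge\tau^a$, and put*
$$h=\lceil16\tau\log_2(3n+1)\rceil,\qquad K'=(K-1)(n-h),\qquad V=Kn^{\tau^a}.$$
*For every line circuit $\Gamma'$ with sites of size $K'$ there is a line circuit $\Gamma$ with $n$ times as many sites, of size $K$, and at least as many layers. Its tiles are partitioned into* gadgets *of at most $V$ tiles, one for each tile of $\Gamma'$.*

*For a set $F$ of tiles of $\Gamma$, call a tile of $\Gamma'$* bad *if its gadget contains more than $\tau$ elements of $F$. Let $\phi(F)$ consist of the bad tiles and their successors. There are isometries $W_\sigma$, including a distinguished $W_0$, with $\sum_\sigma W_\sigma W_\sigma^\dagger=\mathbb 1$ and*
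$$W_\sigma^\dagger\,\mathcal K(\Gamma,F)\,W_0\subseteq\mathcal K(\Gamma',\phi(F))\qquad\text{for all }\sigma,F.\tag{3}$$

*Proof.* **The code.** For large $a$ we have $h<n$. There are fewer than $2^h$ nontrivial Pauli strings of weight at most $16\tau$ on $n$ qubits. Each commutes with a random stabilizer group on $h$ independent generators with probability at most $2^{-h}$. So there are generators $g_1,\dots,g_h$ for which all strings of weight at most $8\tau$ have distinct syndromes. This is the Gilbert–Varshamov argument of [25].

Choose logical Pauli strings $\overline X_u,\overline Z_u$, and let $W$ be the corresponding encoding isometry for $n-h$ qubits. For a syndrome $z$, let $\Pi_z$ be its projector and $E_z$ a string of least weight with that syndrome.

Replace each site of $\Gamma'$ by a *block* of $n$ sites. Each of these has one *work* qubit and $K-1$ *data* qubits. The $y$th data qubits of a block form its $y$th *row*, and every row carries one copy of the code. For a label $\sigma=(z_1,\dots,z_{K-1},x)$ with $x\in\{0,1\}^n$, put
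$$W_\sigma=\bigotimes_y(E_{z_y}W)\otimes|x\rangle_{\rm work}.$$
Then $\sum_\sigma W_\sigma W_\sigma^\dagger=\mathbb 1$. Call $\sigma$ *clean* if every $E_{z_y}$ has weight at most $4\tau$. The all-zero label is clean. For several blocks we take tensor products.

**A pass over a row.** Let $P$ be a logical Pauli string or the identity, and let $q$ be a qubit of the processor. Write $\Lambda(P)$ for $P$ controlled by $q$. A *pass* consists of four steps.

1. Prepare $h$ ancillas in $|+\rangle$. Visit the $n$ qubits of the row in turn. On qubit $i$, apply the $i$th factor of each $g_k$ controlled by ancilla $k$, and then the $i$th factor of $P$ controlled by $q$.
2. Apply Hadamard gates to the ancillas. Controlled on their value $z$, apply $Z$ to $q$ if $E_z$ anticommutes with $P$.
3. Visit the qubits again and apply the factors of $E_z$, controlled on $z$.
4. Discard the ancillas.

Gates belonging to different $i$ in step 1 commute. Hence step 1 followed by the Hadamard gates implements $\sum_z|z\rangle\otimes\Lambda(P)\Pi_z$. The phase gate in step 2 compensates for moving $E_z$ past $\Lambda(P)$. The pass therefore has the Kraus operators
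$$\Lambda(P)\,E_z\Pi_z.\tag{4}$$
It corrects the row and then applies $\Lambda(P)$.

A Pauli error on a qubit before its first visit can be moved in front of the pass. A Pauli error between its visits, or after both, can be moved behind the pass, at the cost of a sign in each Kraus operator.

**The gadget.** For a tile $v$ of $\Gamma'$, the processor prepares two qubits in $|0\rangle$ and swaps into them the logical qubits on which the gate of $v$ acts. Each swap consists of three CNOTs. Each CNOT is a pass with $P=\overline X_u$, or a pass with $P=\overline Z_u$ conjugated by Hadamard gates on $q$. The processor applies the gate and swaps the qubits back. Finally it makes a pass with $P=\mathbb 1$ over every row of the one or two blocks, and discards its own qubits.

This circuit $G$ has width $O(h)$. Implementing the dependence on $z$ by a lookup table, it has $Kn2^{O(h)}=Kn^{O(\tau)}$ operations. Apply Lemma III.4 with $t=2\tau$. The width of $\widehat G$ is $\tau^{O(1)}\log n$, which is less than $n$ for large $a$.

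We run $\widehat G$ on the work qubits, one gate at a time, with $O(n)$ SWAPs per operation for routing. Data qubits are fetched and returned by a SWAP within their site. Preparations are resets of unused work qubits, and discarded qubits are left in place. We pad all gadgets to the same depth. For large $a$, each has at most $V$ tiles.

**Faults in a gadget.** Suppose that at most $\tau$ tiles of the gadget are faulty. They hit at most $2\tau$ work wires and at most $2\tau$ data wires in each row. Fix basis states of the work qubits at the beginning and at the end. Unused qubits then contribute only scalars. By (2), every Kraus operator is a combination of Kraus operators of the ideal processor with Pauli errors on the data. These errors lie outside the visits, and there are at most $4\tau$ of them per row.

Consequently, every $A$ in the Kraus space of this faulty gadget has two properties.

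- **(a)** $W_{\sigma'}^\dagger A=0$ unless $\sigma'$ is clean. Indeed, by (4) the last pass over a row maps any input into the code space, and at most $4\tau$ errors follow it.
- **(b)** If $\sigma$ is clean, then $W_{\sigma'}^\dagger AW_\sigma\in\mathcal K(G_v)$. Indeed, every pass then meets an error $E$ of weight at most $8\tau$. Since $E_z\Pi_zEW$ is a multiple of $W$, all logical operations are correct. The final residual error only determines $\sigma'$.

**Composition.** Insert $\sum_\sigma W_\sigma W_\sigma^\dagger$ on every block between consecutive gadgets. Let $v\notin\phi(F)$. Its predecessors are not bad, so by (a) only clean labels enter its gadget. In the first layer the entering label is $0$. As $v$ is not bad either, (b) shows that it contributes an element of $\mathcal K(G_v)$. The tiles in $\phi(F)$ may contribute arbitrary operators. This is (3). ∎

### D. Reduction of the noise

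Call a family of operators $(A_F)$, indexed by sets of tiles, *$\eta$-local* if
$$\Big\|\sum_{F\supseteq S}A_F\Big\|\le\eta^{|S|}\qquad\text{for every }S.$$

**Lemma III.6** (Noise after one level). *In the setting of Lemma III.5, let $(A_F)$ be $\eta$-local with $2V\eta\le1$. Then the family $A'_{F'}=\sum_{F:\phi(F)=F'}A_F$ is $\eta'$-local for*
$$\eta'=27(2V\eta)^{(\tau+1)/3}.$$

*Proof.* Any function on sets can be written as $f(F)=\sum_{U\subseteq F}\hat f(U)$, where $\hat f(U)=\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}f(U')$. Exchanging sums gives
$$\Big\|\sum_Ff(F)A_F\Big\|\le\|f\|_\eta:=\sum_U|\hat f(U)|\,\eta^{|U|}.\tag{5}$$
The quantity $\|\cdot\|_\eta$ is multiplicative for functions that depend on disjoint sets of tiles. Suppose that $f$ is an indicator that depends only on $F\cap Y$ and vanishes when $|F\cap Y|<k$. Then $\hat f$ is supported on sets $U\subseteq Y$ with $|U|\ge k$, and $|\hat f(U)|\le2^{|U|}$.

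Thus the indicator $f_v$ that $v$ is bad satisfies
$$\|f_v\|_\eta\le\sum_{k>\tau}\frac{(2V\eta)^k}{k!}\le(2V\eta)^{\tau+1}=:\beta\le1.$$
Gadgets are disjoint. By (5), grouping the $A_F$ according to their set $J$ of bad tiles therefore gives a $\beta$-local family.

Now fix $S$, and let $Y$ consist of $S$ and its predecessors, so that $|Y|\le3|S|$. The condition $S\subseteq\phi(F)$ depends only on $J\cap Y$ and requires $|J\cap Y|\ge|S|/3$. Applying (5) to the grouped family gives
$$\Big\|\sum_{F'\supseteq S}A'_{F'}\Big\|\le\beta^{|S|/3}\sum_{U\subseteq Y}2^{|U|}\le(27\beta^{1/3})^{|S|}.\qquad∎$$

*Proof of Theorem III.3.* **Parameters.** For a large integer $\nu$, put
$$K_0=K=\nu,\qquad\tau_r=3r+5,\qquad n_r=\nu\tau_r^a,\qquad N_r=n_0\cdots n_{r-1}.$$
Let $h_r$, $V_r$ and $K_{r+1}$ be the numbers $h$, $V$ and $K'$ of Lemma III.5 for $(\tau_r,n_r,K_r)$. For large $\nu$ we have $K_r\ge2^r\nu$, and so
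$$\frac{K_r}{KN_r}=\prod_{i<r}\Big(1-\frac1{K_i}\Big)\Big(1-\frac{h_i}{n_i}\Big)\ge1-O\Big(\frac{\log\nu}{\nu}\Big)$$
uniformly in $r$. Fix $\nu$ so that this is at least $1-\gamma/2$.

Since $\log V_r$ grows polynomially in $r$, the number
$$\eta_*=\frac12\prod_{i\ge0}(12V_i)^{-1/(i+1)!}$$
is positive. Set $\eta_0=\eta_*$ and $\eta_{r+1}=(12V_r\eta_r)^{r+2}$. By induction,
$$\eta_r^{1/(r+1)!}=\eta_*\prod_{i<r}(12V_i)^{1/(i+1)!}\le\frac12.$$
In particular $12V_r\eta_r\le1$. As $(\tau_r+1)/3=r+2$ and $27\le6^{r+2}$, Lemma III.6 takes $\eta_r$-local families to $\eta_{r+1}$-local ones.

**The circuit.** Given $N\ge2/\gamma$, choose $r$ maximal with $N_r\le\gamma N/2$, and put $w=\lfloor N/N_r\rfloor$. Then $wK_r\ge(1-\gamma)KN$. Start with $w$ sites of size $K_r$ that idle for $L$ layers, and apply Lemma III.5 $r$ times. This gives a circuit $\Gamma^+$ on $wN_r$ sites of size $K$.

Let $\mathbf W_\sigma$ be the products of the isometries of the $r$ levels. They satisfy $\sum_\sigma\mathbf W_\sigma\mathbf W_\sigma^\dagger=\mathbb 1$. Let $\Gamma$ consist of the first $L$ layers of $\Gamma^+$, and let $\mathcal E$ be conjugation by $\mathbf W_0$. The decoder $\mathcal D$ executes the remaining layers ideally and then applies $X\mapsto\sum_\sigma\mathbf W_\sigma^\dagger X\mathbf W_\sigma$.

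Write $\Phi$ for the composition of the $r$ maps $\phi$. By (3),
$$\Phi(F)=\emptyset\quad\Longrightarrow\quad\mathbf W_\sigma^\dagger\,\mathcal K(\Gamma^+,F)\,\mathbf W_0\subseteq\mathbb C\mathbb 1.\tag{6}$$
For $\kappa$ copies with the same set $F$, the Kraus space is the $\kappa$th tensor power. So (6) holds for them as well.

**The error.** Extend the given implementation to the remaining layers with $\Delta_v=0$. Let $A_F$ be the product that has $\Delta_v$ for $v\in F$ and $U_v$ elsewhere. The sum over $F\supseteq S$ has $\Delta_v$ on $S$ and isometries elsewhere. Thus $(A_F)$ is $\eta_0$-local, and grouping by $\Phi(F)$ gives an $\eta_r$-local family on $wL$ tiles. The indicator of nonempty sets has $\hat f(U)=\pm1$ for $U\ne\emptyset$. By (5),
$$\Big\|\sum_{F:\Phi(F)\ne\emptyset}A_F\Big\|\le\delta:=(1+\eta_r)^{wL}-1.$$

By (6), the overall channel has a dilation within $\delta$ of an operator $\mathbb 1\otimes B$, with $B$ acting on the environment. For any pure input $\psi$, including a reference system, the part of the output orthogonal to $\psi$ has norm at most $\delta$. The diamond-norm error is therefore at most $\min(2,2\delta)\le4NL\,2^{-(r+1)!}$.

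Finally, maximality of $r$ gives
$$\gamma N/2<N_{r+1}\le(3^a\nu)^{r+1}((r+2)!)^a\le C_\nu((r+1)!)^{a+1}$$
for a constant $C_\nu$. The theorem follows with $\alpha_0=1/(a+2)$ and $N_*$ large enough. ∎

## IV. Fault-tolerant capacities of repeater chains

### A. The threshold theorem

**Definition IV.1** (Repeaters of size $s$). Divide time into cycles, each consisting of the same number of circuit layers, at most $s$. A *repeater of size $s$* for packets of length $m$ is a measurement-free circuit with the following properties.

1. It holds at most $s$ qubits at any time. Each of them passes through a location in every layer, possibly an identity gate.
2. For $1\le i\le m$, it receives the $i$th output of the incoming link at the start of cycle $i$.
3. It emits the $i$th input of the outgoing link at the end of cycle $i+d$, for a fixed $0\le d\le s$.

A chain with repeaters $R_1,\dots,R_{L-1}$ implements the channel
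$$\mathcal T=T^{\otimes m}\circ[R_{L-1}]_p\circ T^{\otimes m}\circ\cdots\circ[R_1]_p\circ T^{\otimes m}.$$
It factors through $T^{\otimes m}$. Hence ordinary codes for it cannot exceed the rates $Q(T)$ and $C(T)$, even when $p=0$ and $s$ is unbounded. For noisy terminals we adapt Definitions V.5 and V.6 of [1].

**Definition IV.2** (Coding schemes for chains). A *$(k,m,\delta)$-scheme for quantum communication* is a choice of repeaters such that for every $M$ there are a level $l$ and circuits $\Gamma^E,\Gamma^D$ with
$$\big\|\Gamma^2\circ\Gamma^1-[\Gamma^2_l\circ\Gamma^D]_p\circ\mathcal T\circ[\Gamma^E\circ\Gamma^1_l]_p\big\|_{1\to1}\le\delta.$$
This must hold for all circuits $\Gamma^1$ from a classical input to $k$ qubits, and $\Gamma^2$ from $k$ qubits to a classical output, with at most $M$ locations.

A *scheme for classical communication* consists of repeaters and circuits such that $[\Gamma^D]_p\circ\mathcal T\circ[\Gamma^E]_p$ transmits every $k$-bit message with error probability at most $\delta$.

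We write $Q_p^{L,s}(T)$ and $C_p^{L,s}(T)$ for the suprema of the rates $k/m$ achievable as $m\to\infty$ with $\delta\to0$.

**Theorem IV.3** (Threshold theorem for repeater chains). *There is a universal $\alpha>0$ such that for all $j_1,j_2$ and $\epsilon>0$ there are $p_*>0$ and $s,m_0\in\mathbb N$ with the following property. For every channel $T$ from $j_1$ to $j_2$ qubits, every $p\le p_*$, every $L\ge1$ and every $m\ge m_0$, there is a quantum scheme with repeaters of size $s$ and*
$$k\ge m\,(Q(T)-\epsilon),\qquad\delta=L\,2^{-m^\alpha}.$$
*The same holds for classical communication with $C(T)$ in place of $Q(T)$. In particular,*
$$\inf_LQ_p^{L,s}(T)\ge Q(T)-\epsilon\qquad\text{and}\qquad\inf_LC_p^{L,s}(T)\ge C(T)-\epsilon.$$

Thus packets of length $O(\log^{1/\alpha}(L/\delta))$ suffice for error $\delta\le1/2$.

*Proof.* We treat quantum messages here and classical messages in Appendix A. We first fix $T$ and achieve the rate $Q(T)-\epsilon/2$, which we may assume to be positive.

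**The code for one link.** Choose $\gamma>0$ with $(1-\gamma)^3Q(T)\ge Q(T)-\epsilon/2$. Take $K$ and $\eta_*$ from Theorem III.3. The capacity $Q(T)$ is achievable with vanishing diamond-norm error [26]. So there are $b,\kappa\in\mathbb N$ with $\kappa K\ge(1-\gamma)bQ(T)$, and measurement-free circuits $E_{\rm in},D_{\rm in}$ for $\kappa K$ qubits, such that
$$\|D_{\rm in}\circ T^{\otimes b}\circ E_{\rm in}-\mathrm{id}\|_\diamond<\eta_*^2/4.\tag{7}$$
These circuits are now fixed, independently of $L$ and $m$.

Take $\Gamma,\mathcal E,\mathcal D$ from Theorem III.3 with $N=\lfloor m/b\rfloor$. Each site of $\Gamma^{\otimes\kappa}$ crosses a link in $b$ consecutive uses, encoded by $E_{\rm in}$. Leftover uses carry fresh qubits and are ignored. For large $m$, the number of message qubits is
$$k\ge(1-\gamma)\kappa KN\ge(1-\gamma)^3mQ(T).$$

**The repeaters.** Repeater $x$ executes layer $x$ of $\Gamma^{\otimes\kappa}$. Group its cycles into periods of length $b$. During period $i$ it collects the outputs carrying site $i$. In the last cycle of that period it does three things, omitting steps for sites that do not exist:

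1. It applies $D_{\rm in}$ to obtain site $i$.
2. It executes the tile of layer $x$ whose last site is $i$, if there is one.
3. It applies $E_{\rm in}$ to site $i-1$, whose tile has now been executed.

The result of step 3 is emitted during period $i+1$. The delay is $2b$ cycles. The width and the number of layers per cycle depend only on $b,\kappa,K,E_{\rm in},D_{\rm in}$. This determines $s$.

**The terminals.** The sender runs a circuit approximating $\mathcal E^{\otimes\kappa}$ at level $l$. When a site is due, the sender applies $\mathrm{Dec}_l$ to its qubits and then $E_{\rm in}$. The receiver applies $D_{\rm in}$ to each arriving block and $\mathrm{Enc}_l$ to the resulting qubits. It then runs, at level $l$, layer $L$ and a circuit approximating $\mathcal D^{\otimes\kappa}$. Encoded qubits wait in identity rectangles.

Choose the approximations fine enough, and then $l$ large enough, depending on $M$. By Lemma II.1(3), up to an arbitrarily small error, we may replace the protected circuits by the ideal maps. Each interface is then replaced by a channel within $4cp$ of $\mathrm{id}\otimes\mathrm{Tr}$ or $\mathrm{id}$ in diamond norm.

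**The effective noise.** For a tile $v$ in layer $x$, let $\Lambda_v$ comprise everything that happens to its sites from the end of their tiles in layer $x-1$ to the end of $v$. For $x=1$ it starts with the sender's interfaces and also acts on their syndromes. The whole transmission is the composition of the channels $\Lambda_v$.

Each $\Lambda_v$ contains at most two uses of the link code, and a number of noisy locations and interfaces bounded independently of $L$, $m$ and $l$. By (7),
$$\|\Lambda_v-G_v\otimes\mathrm{Tr}\|_\diamond\le\eta_*^2/2+gp$$
for a constant $g$, where the trace is present only for $x=1$. Choose $p_*$ in the range of Lemma II.1(3) with $gp_*\le\eta_*^2/2$.

Then $\Lambda_v$ has a Stinespring isometry within $\eta_*$ of a Stinespring isometry of $G_v\otimes\mathrm{Tr}$. The latter has the form required of $U_v$ in Definition III.2. The chain is therefore an $\eta_*$-implementation of $\Gamma^{\otimes\kappa}$, with the syndrome state $\omega$ as its initial environment. Theorem III.3 bounds the total error by $2L\,2^{-N^{\alpha_0}}$. For large $m$ this is at most $L2^{-m^\alpha}$ with $\alpha=\alpha_0/2$.

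**Uniformity.** The proof uses $T$ only through (7), which remains true on a neighbourhood of $T$. By continuity we can shrink this neighbourhood so that $Q(T')\le Q(T)+\epsilon/2$ on it. Channels with $Q(T)\le\epsilon/2$ have neighbourhoods on which $k=0$ suffices. Finitely many such neighbourhoods cover the compact set of channels. We take the smallest $p_*$ and the largest $s$ and $m_0$. ∎

For quantum messages, the proof only needs each operation of a repeater to be replaced by a channel that is $O(p)$-close to it in diamond norm. Coherent errors in the repeaters are therefore also tolerated.

### B. Repeaters with two qubits

**Corollary IV.4** (Low-noise links). *For every $\epsilon>0$ there is $\zeta>0$ with the following property. If $T$ is a qubit channel with $\|T-\mathrm{id}\|_\diamond\le\zeta$ and $p\le\zeta$, then the quantum rate $1-\epsilon$ is achievable for every $L$ with repeaters that never hold more than two qubits.*

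*Proof.* Use Theorem III.3 with $\gamma=\epsilon$ and $\kappa=1$, and send the qubits in order without a link code. A tile acts within at most $2K$ consecutive qubits. Using SWAPs inside the tiles, each layer becomes $4K$ layers of gates on neighbouring qubits. Assign each of these to one repeater, which stores a qubit until the next one has arrived.

Take $\Gamma$ with $\lfloor(L-1)/4K\rfloor+1$ layers, and let the receiver complete the last one. Each $\Lambda_v$ now contains $O(K^2)$ locations, interfaces and uses of $T$. It is thus within $O(K^2\zeta)$ of the ideal tile, and we conclude as in Theorem IV.3. ∎

### C. Packets must grow with the distance

The following standard erasure argument, in the spirit of [10, 12, 13], shows that the codewords must eventually be much longer than the memory of a repeater.

**Theorem IV.5** (Lower bound on the packet length). *Let $0<p\le3/4$. For repeaters of any size, $\mathcal T$ is a mixture of an arbitrary channel with weight*
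$$\lambda=\big(1-(4p/3)^{j_1m}\big)^{L-1}$$
*and a constant channel with weight $1-\lambda$. Hence, for fixed $p$ and $j_1$, sending one bit with error at most $1/3$ requires $m=\Omega(\log L)$.*

*Proof.* The channel $N_p$ replaces its input by the maximally mixed state with probability $4p/3$. Every emitted qubit has just passed through $N_p$. With probability $1-\lambda$, some repeater has all its $j_1m$ outputs replaced, and then the final output is independent of the input. A uniformly random bit is therefore decoded with error at least $(1-\lambda)/2$. ∎

## V. Conclusion and open problems

For sufficiently weak gate noise, nearly the full capacity of one link can be sustained over an unlimited distance by repeaters of fixed size. The number of qubits along the line, the delay, and the number of repeater gates per transmitted qubit all grow only linearly with the distance.

We have not optimized $p_*$ and $s$, and the values from our proof are far from practical. It would be interesting to know how $s$ must grow as $\epsilon\to0$, and whether packets of length $O(\log L)$ suffice. We also do not know whether, at fixed $p$, the quantity $\sup_s\inf_LQ_p^{L,s}(T)$ equals the fault-tolerant capacity of a single link. Finally, we do not count the classical control that issues the data-independent gate schedule. Whether identical, time-invariant repeaters can approach capacity is not answered here.

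## Appendix A: Classical messages

A classical line circuit has sites of $K$ bits, and its gates are arbitrary maps $\{0,1\}^2\to\{0,1\}^2$. In a random execution, let $F$ be the set of tiles whose output differs from their gate applied to their actual input. We call the execution an $\eta$-implementation if $\Pr(F\supseteq S)\le\eta^{|S|}$ for all $S$. We verify the three lemmas in this setting.

**Processor.** Store each bit in $2t+1$ copies, and apply gates copy by copy. An input port consists of copying followed by the $t+1$ voting rounds of Lemma III.4. An output port takes the majority.

As shown there, under at most $t$ faults each input port delivers a definite value, which is correct if the port is fault-free. A delivered copy differs from this value only through a fault in its own subcircuit or wire. Each fault thus spoils at most one of the $2t+1$ parallel computations. Every fault-free output port then gives the correct result for the delivered inputs. So $t$ faults amount to flips of at most $t$ inputs and outputs.

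**One level.** By the Gilbert–Varshamov bound, there is a binary linear code with $h$ independent checks that corrects $8\tau$ errors. Take it in systematic form, and let $c_u$ encode the $u$th unit vector. Let $E_z$ be a word of least weight with syndrome $z$.

In the first sweep over a row $y$, the processor computes the syndrome $z$ and records $y_u$. It obtains the logical bit $q'=y_u+(E_z)_u$. In the second sweep it adds $E_z+(q+q')c_u$ to the row, and then it replaces its own bit $q$ by $q'$. This corrects the row and swaps a logical bit with $q$. Adding only $E_z$ gives the plain correction. Flips between the sweeps can be moved behind the pass.

Build the gadgets from these passes as in Lemma III.5. The same count of $4\tau$ errors per row shows that a gadget with at most $\tau$ faults has a clean output, and that it acts correctly on clean inputs. Decoding all blocks between gadgets therefore gives an execution of $\Gamma'$ whose faults lie in $\phi(F)$.

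**Noise.** Lemma III.6 applies to the scalars $A_F=\Pr(F)$. With the same parameters, Theorem III.3 follows for bits, with the error probability in place of the diamond norm.

**The chain.** In the proof of Theorem IV.3, replace (7) by measurement-free circuits that transmit $\kappa K\ge(1-\gamma)bC(T)$ bits, stored as basis states, with maximal error below $\eta_*/4$. Implement the classical gates, $\mathcal E$ and $\mathcal D$ exactly with Toffoli circuits. End every tile by dephasing each of its qubits, using a CNOT onto a fresh qubit that is then discarded.

Under Pauli faults this operation still dephases completely. Every tile therefore has a classical input and a classical output. For every input, and for every state of the sender's syndromes, its output is wrong with probability at most $\eta_*/2+gp$. This is at most $\eta_*$ for small $p$. Conditioning on the tiles one after another gives $\Pr(F\supseteq S)\le\eta_*^{|S|}$. The rate, size and compactness arguments are unchanged, which completes the proof of Theorem IV.3. ∎

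## References

[1] M. Christandl, A. Müller-Hermes, *Fault-tolerant coding for quantum communication*, arXiv:2009.07161.

[2] P. Belzig, M. Christandl, A. Müller-Hermes, *Fault-tolerant coding for entanglement-assisted communication*, arXiv:2210.02939.

[3] M. Christandl, O. Fawzi, A. Goswami, *Fault-tolerant quantum input/output*, arXiv:2408.05260.

[4] P. Belzig, H. Yamasaki, *Constant-space-overhead fault-tolerant quantum input/output and communication*, arXiv:2602.09103.

[5] H.-J. Briegel, W. Dür, J. I. Cirac, P. Zoller, Phys. Rev. Lett. 81, 5932 (1998).

[6] L. Childress, J. M. Taylor, A. S. Sørensen, M. D. Lukin, Phys. Rev. A 72, 052330 (2005).

[7] E. Knill, R. Laflamme, *Concatenated quantum codes*, arXiv:quant-ph/9608012.

[8] L. Jiang et al., Phys. Rev. A 79, 032325 (2009).

[9] S. Muralidharan et al., Phys. Rev. Lett. 112, 250501 (2014).

[10] S. H. Choe, R. König, *Long-range data transmission in a fault-tolerant quantum bus architecture*, arXiv:2209.09774.

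[11] M. Zwerger, A. Pirker, V. Dunjko, H. J. Briegel, W. Dür, *Long-range big quantum-data transmission*, arXiv:1705.02174.

[12] U. Niesen, C. Fragouli, D. Tuninetti, *On the capacity of line networks*, IEEE Trans. Inf. Theory 53 (2007).

[13] P. Masajada, A. Philip, A. Streltsov, *Asymptotic limits of entanglement transmission*, arXiv:2605.23443.

[14] H. Ollivier, J.-P. Tillich, Phys. Rev. Lett. 91, 177902 (2003).

[15] C. Gidney, T. Bergamaschi, *A constant rate quantum computer on a line*, arXiv:2502.16132.

[16] D. Aharonov, M. Ben-Or, SIAM J. Comput. 38, 1207 (2008).

[17] H. Yamasaki, M. Koashi, Nature Physics 20, 247 (2024).

[18] B. M. Terhal, G. Burkard, Phys. Rev. A 71, 012336 (2005).

[19] P. Aliferis, D. Gottesman, J. Preskill, Quantum Inf. Comput. 6, 97 (2006).

[20] B. S. Tsirelson, *Reliable storage of information in a system of unreliable components with local interactions*, Lecture Notes in Math. 653 (1978).

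[21] P. Gács, *Reliable cellular automata with self-organization*, J. Stat. Phys. 103, 45 (2001).

[22] B. Giles, P. Selinger, Phys. Rev. A 87, 032332 (2013).

[23] D. Leung, G. Smith, *Continuity of quantum channel capacities*, arXiv:0810.4931.

[24] D. Kretschmann, D. Schlingemann, R. F. Werner, IEEE Trans. Inf. Theory 54, 1708 (2008).

[25] A. R. Calderbank, E. M. Rains, P. W. Shor, N. J. A. Sloane, Phys. Rev. Lett. 78, 405 (1997).

[26] D. Kretschmann, R. F. Werner, New J. Phys. 6, 26 (2004).
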